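# The Limits of Feature Complementarity in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature acquisition can fail when features are complementary, that is, when a group carries much more information about the label than its members do separately. Bingham (2026) exhibits this effect in the Gaussian additive model $Y=X_1+\dots+X_d+\eta$. We ask how large it can be when the independent summands are not Gaussian. Our central result is a dimension-free inequality for log-concave summands and noise:
$$\sum_{j\in R} I(Y;X_j)\;\ge\;\kappa\,\min\{1,\,I(Y;X_R)\}\qquad\text{for every group }R,$$
where $\kappa>0$ is an absolute constant. The worst submodularity ratio at total information $t$ is therefore $\Theta(1/t)$, so the Gaussian model is extremal up to a constant. Without log-concavity a sum can conceal a parity, and under Gaussian noise the worst ratio is $e^{-(2+o(1))t}$. On the line, the inequality says that entropy power, which is known not to be supermodular, is weakly supermodular on log-concave variables. It also shows that, for a scalar log-concave model with equal costs, greedy acquisition is a constant-factor approximation to the best adaptive policy at every noise level.

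**Keywords:** active feature acquisition, submodularity ratio, entropy of sums, log-concavity, Hellinger distance

## 1. Introduction

A policy for Active Feature Acquisition (AFA) buys measurements one at a time in order to predict a label. The EIG-Cost policy buys the feature whose expected information gain (EIG) most exceeds its price. Because it inspects features singly, it depends on informative groups containing informative members. The submodularity ratio $\gamma$ measures how far this holds.

Bingham (2026) gives two examples with $\gamma<1$. One is the parity of two bits, where $\gamma=0$. The other is a noisy sum of independent Gaussians, for which the tabulated ratios fall from $0.96$ to $0.18$ as the noise shrinks. The first failure is total and the second is mild, yet both labels are sums of independent features. This suggests a question: how complementary can the summands of a real or vector-valued sum be, and what keeps them from behaving like a parity?

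**Contributions.** We answer in terms of the total information $\mathcal I=I(Y;X_1,\dots,X_d)$.

1. **A dimension-free inequality for log-concave summands** (Theorem 10; our central result). The singleton informations in a group add up to a constant fraction of its joint information, truncated at one nat. Hence $\gamma\gtrsim 1/\max\{1,\mathcal I\}$, and Gaussians attain this order.
2. **The sharp exponent for arbitrary summands** (Theorem 12, Corollary 13). Under Gaussian noise the same inequality holds with a factor of order $e^{-2\mathcal I}$. A three-feature example shows that this factor is optimal.
3. **Guarantees for the adaptive policy** (Corollary 14, Theorem 16). In log-concave models, voluntary stopping bounds the gap to the hard-budget optimum. For scalar labels and equal costs, EIG-Cost has an absolute approximation ratio. No such ratio exists in dimension two or without log-concavity.

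**Scope of the guarantees.** Features are independent and EIG is evaluated exactly. Our constants are explicit but very conservative: we obtain $\kappa=10^{-7}$. The results determine orders of growth and are not meant as numerical certificates.

**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 develops the bounds, and Section 5 gives the matching examples. Sections 6 and 7 discuss limitations and conclude. The longer proofs are in Appendix A.

## 2. Related Work

**Submodularity and information gain.** Information is submodular when the features are independent given the label (Krause and Guestrin, 2005). Chen et al. (2015) analyze adaptive greedy selection in that setting. Additive models fall outside it, since conditioning on a sum couples its terms. Das and Kempe (2011) introduced the submodularity ratio and bounded it spectrally for linear regression. Bian et al. (2017) and Elenberg et al. (2018) obtain bounds for other objectives from spectra or restricted strong concavity. Bingham (2026) evaluates the ratio for Gaussian sums and leaves open what structure beyond naïve Bayes bounds it below. We know of no earlier lower bound for mutual information in non-Gaussian additive models.

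**Entropy of sums.** The entropy of a sum is submodular in the set of summands (Kaimanovich and Vershik, 1983; Madiman, 2008). In our setting this says that summands are always complements, so a bound on $\gamma$ is a reverse form of that inequality.

The closest positive result is the leave-one-out entropy power inequality of Artstein et al. (2004), extended by Madiman and Barron (2007). For a scalar sum $U$ it reads $\sum_j(1-e^{-2I(X_j;U)})\ge1$, where $j$ runs over *all* terms. It does not bound the contribution of a proper subgroup. Supermodularity of entropy power would do so, but Madiman and Ghassemi (2019) showed that it fails in every dimension. Corollary 11 supplies a weak form for log-concave variables. The reverse entropy power inequalities of Bobkov and Madiman (2012) and Ball et al. (2016) bound the entropy of a sum from above, whereas we bound its increments from below.

**Hellinger methods.** The Fourier representation of Hellinger distance in location families is classical (see Le Cam, 1986). Wong and Shen (1995) bound relative entropy by Hellinger distance under a moment condition on the likelihood ratio, with a logarithmic loss. In Proposition 9, log-concavity supplies the tail control and no logarithm is lost.

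## 3. Problem Formulation

Logarithms are natural and $h$ denotes differential entropy. A random vector is *log-concave* if it has a log-concave density on some affine subspace.

**Definition 1 (Additive Model).** Let $X_1,\dots,X_d,\eta$ be independent random vectors in $\mathbb R^r$, where $\eta$ has a density, and let $Y=X_1+\dots+X_d+\eta$. Put
$$f(A)=I(Y;X_A),\qquad f(R\mid A)=f(A\cup R)-f(A),\qquad \mathcal I=f([d]).$$
We assume $\mathcal I<\infty$. The model is *log-concave* if $\eta$ and all $X_j$ are log-concave, in which case finiteness is automatic.

**Definition 2 (Submodularity Ratio; Das and Kempe, 2011).** The ratio $\gamma$ of $f$ is the largest number in $[0,1]$ such that $\sum_{j\in R}f(j\mid A)\ge\gamma f(R\mid A)$ for all disjoint $A,R$.

**Definition 3 (EIG-Cost Policy; Bingham, 2026).** Fix costs $c_j>0$, a budget $B$ and a penalty $\lambda\ge0$. Having observed $x_S$, the policy $\pi^\lambda$ acquires an affordable feature maximizing $I(Y;X_j\mid X_S=x_S)-\lambda c_j$, with ties broken by index. It stops when no affordable feature has a positive score.

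The value $V(\pi)$ of a policy is the mutual information between $Y$ and its transcript. By the chain rule, this is the expected sum of its stepwise information gains. We write $V_B^{\rm hard}$ for the best value among adaptive policies that never spend more than $B$.

We use three published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, independent sums preserve log-concavity. Also, $z\mapsto\mathbb E\,g(z,X)$ is log-concave whenever $X$ is log-concave and $g\ge 0$ is jointly log-concave.
- **(F2)** Let $X$ be log-concave and let $K$ be closed, convex and symmetric, with $\theta=\mathbb P(X\notin K)<1$. Then $\mathbb P(X\notin tK)\le\theta\,(\theta/(1-\theta))^{(t-1)/2}$ for $t\ge1$ (Borell, 1974).
- **(F3)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász and Vempala, 2007). Its entropy therefore lies between $\log\sigma$ and $\log(\sqrt{2\pi e}\,\sigma)$.

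## 4. Theoretical Analysis

The proof of the central inequality has three steps. First, we pass to a Hellinger form of information that is subadditive over summands, provided that the whole sum is counted as noise. Second, we remove the group under study from that noise. Third, we return to Shannon information. Log-concavity is used only in the last two steps. The remaining subsections treat arbitrary summands and the consequences for EIG-Cost.

### 4.1 Reduction to a Set Function

For independent $X$ and $W$, write $F_W(X)=I(X;X+W)$. For $R\subseteq[d]$, write $Z_R=\sum_{j\in R}X_j$.

**Lemma 4 (Value Independence).** *Let $A,R$ be disjoint and let $W=\eta+Z_{[d]\setminus(A\cup R)}$. Then*
$$I(Y;X_R\mid X_A=x_A)=F_W(Z_R)=f(R\mid A)$$
*for almost every $x_A$. Consequently EIG-Cost acquires a deterministic set $S$ and has value $f(S)$, and*
$$V^{\rm hard}_B=\max\Big\{f(A):\sum_{j\in A}c_j\le B\Big\}.$$

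*Proof.* Given $X_A=x_A$, the label is a fixed translate of $W+Z_R$, and the remaining variables keep their law. This proves the identity. Along any run of any policy, the stepwise gains then telescope to $f$ of the acquired set. ∎

### 4.2 Hellinger Information: A Subadditive Proxy

For vectors with densities, let $\mathsf h^2(U,W)=1-\int\sqrt{p_Up_W}$. The metric $\mathsf h$ is translation invariant, its square is jointly convex in the two laws, and $\frac12\mathrm{TV}^2\le\mathsf h^2\le\mathrm{TV}$. Define
$$\psi_W(x)=\mathsf h^2(W,W+x),\qquad Q_W(X)=\mathbb E\,\psi_W(X-X'),$$
where $X'$ is an independent copy of $X$. Both quantities depend only on the separate laws of $W$ and $X$, and translating either variable leaves $Q_W(X)$ unchanged. By averaging over $X'$, there is a point $x_0$ with
$$\mathbb E\,\psi_W(X-x_0)\le Q_W(X).\tag{1}$$

**Lemma 5 (Basic Properties).** *Let $W$ have density $p$, let $X$ be independent of $W$, and let $U$ have a density.*

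*(a) $\psi_W(nx)\le n^2\psi_W(x)$ for $n\in\mathbb N$, and $\sqrt{\psi_U}\le\sqrt{\psi_W}+2\mathsf h(U,W)$.*

*(b) $\psi_{W+X}\le\psi_W$, and $\mathsf h^2(W,W+X)\le\mathbb E\,\psi_W(X)$.*

*(c) $Q_W(X)=\int\operatorname{Var}\sqrt{p(y-X)}\,dy\le\min\{F_W(X),\,2\,\mathbb E\,\psi_W(X)\}$.*

*(d) $\psi_W$ is even and continuous. There is a probability measure $\nu_W$ such that $Q_W(X)=\int(1-|\varphi_X|^2)\,d\nu_W$ for every $X$, where $\varphi_X$ is the characteristic function.*

*Proof.* Part (a) is the triangle inequality, and (b) is joint convexity.

The identity in (c) follows from $1-\psi_W(x-x')=\int\sqrt{p(y-x)p(y-x')}\,dy$. Bounding the variance by the mean squared deviation from $\sqrt{p(y)}$ gives $2\,\mathbb E\,\psi_W(X)$. For the other bound, let $g\ge0$ have mean one. Jensen's inequality gives
$$\mathbb E\,g\log g\ \ge\ -2\log\mathbb E\sqrt g\ \ge\ \operatorname{Var}\sqrt g.$$
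Apply this to $g=p(y-X)/\mathbb E\,p(y-X)$ and integrate against the density of $W+X$.

For (d), Plancherel's theorem gives $1-\psi_W(x)=\int\cos\langle\xi,x\rangle\,\nu_W(d\xi)$, where $\nu_W$ has density proportional to $|\widehat{\sqrt p}|^2$. Take the expectation at $x=X-X'$. ∎

**Proposition 6 (Subadditivity).** *Let $W,X_1,\dots,X_n$ be independent, where $W$ has a density. Put $Z=\sum_jX_j$ and $U=W+Z$. Then $\sum_jI(X_j;U)\ge Q_U(Z)$.*

*Proof.* Let $W_j=W+\sum_{i\ne j}X_i$. By Lemma 5(b,c),
$$I(X_j;U)=F_{W_j}(X_j)\ge Q_{W_j}(X_j)\ge Q_U(X_j).$$
Now sum over $j$, and use Lemma 5(d) together with $1-\prod_ja_j\le\sum_j(1-a_j)$ for $a_j\in[0,1]$. ∎

The quantity $Q_U(Z)$ measures how visible $Z$ is against noise that already contains a copy of $Z$. In a parity, that copy hides $Z$ completely. We show next that this cannot happen for log-concave laws.

### 4.3 Log-Concave Summands: The Central Inequality

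**Lemma 7 (Dilation).** *Let $W$ and $X$ be log-concave, where $W$ has a density, and let $u\in[0,1]$. Then $\psi_W(ux)\le\psi_W(x)$ for all $x$. If $\mathbb E\,\psi_W(X)\le1/18$, then*
$$\mathbb E\,\psi_W(uX)\le4u\,\mathbb E\,\psi_W(X).$$

*Proof.* Write $\psi=\psi_W$. By (F1), $1-\psi$ is log-concave, and it equals $1$ at the origin. Hence $1-\psi(ux)\ge(1-\psi(x))^u$, which proves the first claim.

The set $K=\{\psi\le1/2\}$ is a closed, convex, symmetric neighborhood of the origin. Let $\|\cdot\|$ be its gauge. For $x\in K$,
$$\psi(ux)\le-u\log(1-\psi(x))\le2u\,\psi(x).$$
For $x\notin K$ we have $\psi(ux)\le u\|x\|$. This is trivial if $u\|x\|\ge1$, and otherwise follows by applying the last display to $x/\|x\|$.

Let $\theta=\mathbb P(X\notin K)$, so that $\theta\le2\,\mathbb E[\psi(X);X\notin K]\le1/9$. By (F2), for $t\ge1$,
$$\mathbb P(\|X\|>t)\le\theta\,8^{-(t-1)/2}\le\theta e^{-(t-1)}.$$
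Thus $\mathbb E[\|X\|;X\notin K]\le2\theta$, and
$$\mathbb E\,\psi(uX)\le2u\,\mathbb E[\psi(X);X\in K]+2u\theta\le4u\,\mathbb E\,\psi(X).\qquad∎$$

**Proposition 8 (Removing a Copy from the Noise).** *Let $W$ and $Z$ be independent and log-concave, where $W$ has a density, and let $U=W+Z$. If $Q_U(Z)\le600^{-2}$, then $Q_W(Z)\le2178\,Q_U(Z)$.*

*Proof.* By (1), we may translate $Z$ so that
$$b:=(\mathbb E\,\psi_U(Z))^{1/2}\le Q_U(Z)^{1/2}\le1/600.$$
For $t\in[0,1]$, let $U_t=W+tZ$ and $a(t)=(\mathbb E\,\psi_{U_t}(Z))^{1/2}$. Then $a(1)=b$. The function $a$ is continuous, because
$$|a(t)-a(t')|\le2\mathsf h(U_t,U_{t'})\le2\big(\mathbb E\,\psi_W((t-t')Z)\big)^{1/2}.$$

Let $Z'$ be an independent copy of $Z$. The key observation is that $U_t+Z'$ and $U+tZ'$ have the same law. By Lemma 5(b) and the first claim of Lemma 7,
$$\mathsf h(U_t,U)\le\mathsf h(U_t,U_t+Z')+\mathsf h(U+tZ',U)\le a(t)+b.$$
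Lemma 5(a) and Minkowski's inequality then give
$$\big(\mathbb E\,\psi_{U_t}(64Z)\big)^{1/2}\le64b+2\mathsf h(U_t,U)\le66b+2a(t).\tag{2}$$

Suppose that $a(t)\le0.06$. The right side of (2) is then at most $0.23<18^{-1/2}$. Lemma 7, applied to $U_t$ and $64Z$ with $u=1/64$, gives $a(t)\le\frac14(66b+2a(t))$. Hence $a(t)\le33b\le0.055$.

So $a$ takes no value in $(0.055,0.06]$. Since $a$ is continuous and $a(1)\le0.055$, we get $a(0)\le0.055$, and therefore $a(0)\le33b$. Finally, $Q_W(Z)\le2a(0)^2\le2178\,b^2$ by Lemma 5(c). ∎

**Proposition 9 (From Hellinger to Shannon Information).** *Let $W$ and $Z$ be independent and log-concave, where $W$ has a density. If $Q_W(Z)\le1/2600$, then $F_W(Z)\le4300\,Q_W(Z)$.*

*Proof.* See Appendix A.1. ∎

**Theorem 10 (Bounded Complementarity).** *Let $\kappa=10^{-7}$. In every log-concave additive model, in any dimension, all disjoint $A,R$ satisfy*
$$\sum_{j\in R}f(j\mid A)\;\ge\;\kappa\,\min\{1,\,f(R\mid A)\}.\tag{3}$$
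*In particular, $\gamma\ge\kappa/\max\{1,\mathcal I\}$.*

*Proof.* Let $\Sigma$ denote the left side of (3). We may assume $\Sigma<\kappa$. Take $W$ as in Lemma 4 and put $U=W+Z_R$. Both $W$ and $Z_R$ are log-concave by (F1).

Proposition 6 gives $Q_U(Z_R)\le\Sigma<600^{-2}$. Proposition 8 then gives $Q_W(Z_R)\le2178\,\Sigma<1/2600$. By Proposition 9,
$$f(R\mid A)=F_W(Z_R)\le4300\cdot2178\,\Sigma\le\Sigma/\kappa.$$
The bound on $\gamma$ follows from $f(R\mid A)\le\mathcal I$. ∎

In the scalar Gaussian model, $1-e^{-2f(A)}$ is the fraction of variance explained by $A$, which is additive over features. All of the complementarity there comes from the logarithm. Up to a constant, the same is true of every log-concave model.

**Corollary 11 (Weak Supermodularity of Entropy Power).** *In every log-concave additive model, the set function $1-e^{-2f}$ has submodularity ratio at least $\kappa/3$. In particular, let $W,X_1,\dots,X_n$ be independent log-concave real variables, where $W$ has a density. With $U=W+\sum_jX_j$ and $\mathcal N=e^{2h}$,*
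$$\sum_j\big[\mathcal N(U)-\mathcal N(U-X_j)\big]\;\ge\;\frac\kappa3\,\big[\mathcal N(U)-\mathcal N(W)\big].$$

*Proof.* The increment of $1-e^{-2f}$ from $A$ to $A\cup R$ is $e^{-2f(A)}(1-e^{-2f(R\mid A)})$. For $u\ge0$,
$$(1-e^{-2})\min\{1,u\}\le1-e^{-2u}\le2\min\{1,u\}.$$
Combine these bounds with (3) and $\sum_j\min\{1,u_j\}\ge\min\{1,\sum_ju_j\}$. The statement about $\mathcal N$ is the case $A=\emptyset$, multiplied by $\mathcal N(U)$. ∎

Supermodularity would give this inequality with constant $1$. Example 18 shows that no positive constant works without log-concavity.

### 4.4 Arbitrary Summands

A general sum can imitate a parity, but only by spending a large amount of entropy on the disguise.

**Theorem 12 (Arbitrary Summands under Gaussian Noise).** *Let $\eta$ be a nondegenerate Gaussian vector and let the independent features be arbitrary. Then all disjoint $A,R$ satisfy*
$$\sum_{j\in R}f(j\mid A)\;\ge\;\frac{e^{-2\mathcal I}}{4000}\,\min\{1,\,f(R\mid A)\}.$$

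*Proof.* See Appendix A.2. ∎

**Corollary 13 (Worst-Case Ratios).** *Let $\gamma_{\rm lc}(t)$ be the infimum of $\gamma$ over log-concave models with $\mathcal I\le t$. Let $\gamma_{\rm all}(t)$ be the infimum over models with Gaussian noise and $\mathcal I\le t$. Both range over all $d$ and $r$. For $t\ge2$,*
$$\frac\kappa t\le\gamma_{\rm lc}(t)\le\frac1{2t},\qquad\qquad\frac{e^{-2t}}{4000\,t}\le\gamma_{\rm all}(t)\le92\,e^{-2t}.$$

*Proof.* The lower bounds are Theorems 10 and 12. The upper bounds are Examples 17 and 18, both of which are scalar. ∎

### 4.5 Guarantees for EIG-Cost

Under a parity, voluntary stopping says nothing about the information left unacquired. In a log-concave model it bounds that information, whatever the costs.

**Corollary 14 (Stopping Certificate).** *In a log-concave model, suppose EIG-Cost stops at $S$ with $f(j\mid S)\le\lambda c_j$ for all $j\notin S$. Then*
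$$V^{\rm hard}_B\le V(\pi^\lambda)+\max\{1,\mathcal I\}\,\lambda B/\kappa.$$
*If $\lambda B<\kappa$, the factor $\max\{1,\mathcal I\}$ can be omitted.*

*Proof.* Let $O$ attain $V_B^{\rm hard}$ in Lemma 4. Then $V_B^{\rm hard}-f(S)\le f(O\setminus S\mid S)\le\mathcal I$. By (3), $\kappa\min\{1,f(O\setminus S\mid S)\}\le\lambda B$. Both claims follow. ∎

With equal costs, the usual guarantee $1-e^{-\gamma}$ deteriorates as the noise vanishes. For scalar labels this deterioration can be avoided, because greedy selection approximately sorts the features by variance. Write $\sigma(X)$ for the standard deviation.

**Lemma 15 (Variance Ordering).** *Let $W,X,X^*$ be independent log-concave real variables, where $W$ has a density. Put $C=1.12\times10^9$. If $\sigma(X^*)>C\sigma(X)$, then $F_W(X^*)>F_W(X)$.*

*Proof.* See Appendix A.3. ∎

**Theorem 16 (Equal Costs).** *In a log-concave model with equal costs, suppose EIG-Cost acquires $k$ features. Let $\mathrm{OPT}_k$ be the best value of an adaptive policy that acquires at most $k$ features.*

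*(i) In every dimension, $V(\pi^\lambda)\ge\frac\kappa2\min\{1,\mathrm{OPT}_k\}$.*

*(ii) If $r=1$, then $V(\pi^\lambda)\ge\max\{\mathrm{OPT}_k-23,\ \frac\kappa{92}\mathrm{OPT}_k\}$.*

*Proof.* By Lemma 4, $\mathrm{OPT}_k=f(O)$ for some $O$ with $|O|=k$. With equal costs, each step of EIG-Cost maximizes the marginal gain. Let $S_i$ be its first $i$ features and let $S=S_k$.

(i) Put $m=\min\{1,f(O)\}$. If $f(S)\ge m/2$, we are done. Otherwise $f(O\setminus S_i\mid S_i)\ge m/2$ for every $i<k$. By (3), each of the $k$ steps then gains at least $\kappa m/(2k)$.

(ii) Suppose feature $i$ is chosen at the set $A$, and let $j\notin S$. Put $W=\eta+Z_{[d]\setminus(A\cup\{i,j\})}$. By Lemma 4,
$$f(i\mid A)+F_W(X_j)=f(\{i,j\}\mid A)=f(j\mid A)+F_W(X_i).$$
The greedy choice thus gives $F_W(X_j)\le F_W(X_i)$, and Lemma 15 gives $\sigma(X_j)\le C\sigma(X_i)$.

Pair the elements of $O\setminus S$ with those of $S\setminus O$. This yields $\sigma(Y-Z_S)\le C\sigma(Y-Z_O)$. By (F3),
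$$f(O)-f(S)=h(Y-Z_S)-h(Y-Z_O)\le\log(\sqrt{2\pi e}\,C)<23.$$
If $f(O)\ge46$, it follows that $f(S)\ge f(O)/2$. If $f(O)<46$, part (i) gives $f(S)\ge\kappa f(O)/92$. ∎

## 5. Extremal Instances

**Example 17 (Gaussian Sums).** Let $\rho=1-e^{-2t}$, $X_j\sim N(0,\rho/d)$ and $\eta\sim N(0,1-\rho)$. Then $\mathcal I=t$, while
$$\sum_jf(j)=-\tfrac d2\log(1-\rho/d)\longrightarrow\rho/2\qquad(d\to\infty).$$
Hence $\gamma_{\rm lc}(t)\le1/(2t)$, and the truncation in (3) is necessary.

**Example 18 (A Concealed Parity).** Let $\omega_1,\omega_2$ be fair bits and let $N\sim\mathrm{Bin}(n-1,\frac12)$, all independent. Set $X_1=L\omega_1$, $X_2=L\omega_2$, $X_3=2LN$ and $\eta\sim N(0,1)$. Then $Y$ is a noisy observation of $Y_0=\omega_1+\omega_2+2N$.

The parity of $Y_0$ is independent of $\omega_1$. When $Y_0$ is odd, it equals $1+2N$ and says nothing about $\omega_1$. When it is even, $Y_0/2=\omega_1+N=:T$, and $\mathbb P(\omega_1=1\mid T)=T/n$. Bounding relative entropy by $\chi^2$,
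$$g_n:=I(\omega_1;T)\le4\,\mathbb E(T/n-\tfrac12)^2=1/n.$$
Thus $f(1)+f(2)\le g_n\le1/n$. For large $L$, the label reveals $\omega_1\oplus\omega_2$ with high probability, so $f(\{1,2\})\ge1/2$. The maximum-entropy bound for integer variables gives
$$\mathcal I\le H(Y_0)\le\log2+\tfrac12\log\!\big(2\pi e(\tfrac n4+\tfrac1{12})\big)\le\tfrac12\log(23n).$$
For $t\ge2$, take $n=\lfloor e^{2t}/23\rfloor\ge e^{2t}/46$. Then $\mathcal I\le t$ and $\gamma\le2/n\le92e^{-2t}$. The factor in Theorem 12 is therefore optimal up to a constant.

**Example 19 (Both Hypotheses of Theorem 16(ii) Are Needed).** Take $k=2$ and $\lambda=0$.

First let $r=2$ and let $\eta$ be standard Gaussian. Use two Gaussian features of variance $M$ along the first axis, and two of variances $12$ and $3$ along the second. Either of the first two, taken alone, gains less than $\frac12\log2$. Greedy takes the last two, gaining $\log2$ each time. However, $\mathrm{OPT}_2\ge\frac12\log(2M+1)$, which is unbounded.

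Next, in Example 18 with $n\ge3$, split $X_3$ into its $n-1$ binary summands. As $L\to\infty$, the information in each tends to $(g_{n-1}+g_n)/2$, while $f(1)$ and $f(2)$ tend to $g_n/2$. For large $L$, greedy therefore starts with one of the new features. It gains at most $2/(n-2)$ in two steps, whereas $\mathrm{OPT}_2\ge1/2$.

## 6. Discussion

**The role of noise.** For scalar features with Gaussian noise, $e^{2\mathcal I}\le1+\mathrm{SNR}$, where SNR is the ratio of total feature variance to noise variance. The ratio of a log-concave model thus decays no faster than $1/\log\mathrm{SNR}$. Example 18 with fixed $L$ decays at least as fast as $1/\mathrm{SNR}$. The mild complementarity seen in Gaussian experiments is representative of log-concave models, but not of additive models in general.

**Limitations.** We do not treat dependent features or labels obtained by thresholding a sum, for which Lemma 4 fails. Our value of $\kappa$ is presumably far from optimal. Although the inequality in Theorem 12 is tight, the two bounds on $\gamma_{\rm all}(t)$ differ by a factor of order $t$.

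**Future directions.**

- Determine the best constant in Corollary 11 on the line.
- For vector labels, replace $\mathcal I$ in the bound on $\gamma$ by the logarithm of the largest directional signal-to-noise ratio.
- Find the analog of Theorem 10 for sums of discrete log-concave variables on a common lattice.

## 7. Conclusion

Independent summands are always complements, and their shape determines how strongly. For log-concave summands, the worst submodularity ratio is inversely proportional to the total information, in every dimension. For arbitrary summands under Gaussian noise, it is exponentially small, with exponent two. The first bound gives EIG-Cost guarantees against the best adaptive policy in a class of models whose objective is not submodular.

## Appendix A. Proofs

### A.1 Proof of Proposition 9 (From Hellinger to Shannon Information)

Let $p$ be the density of $W$, which is bounded since it is log-concave. Put $U=W+Z$, $Q=Q_W(Z)$ and
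$$m_\alpha(y)=\mathbb E\,p(y-Z)^\alpha.$$
Each $m_\alpha$ is log-concave by (F1), and $m_1$ is the density of $U$. On $\{m_1>0\}$ define
$$q=1-\frac{m_{1/2}^2}{m_1},\qquad w=\frac12\log\frac{m_2}{m_1^2}\ge0.$$
Lemma 5(c) gives $\mathbb E\,q(U)=Q$. Jensen's inequality, applied for each $y$, gives $F_W(Z)\le2\,\mathbb E\,w(U)$.

**Step 1 (Points where $q$ is small).** We claim that
$$q(y)\le1/1029\quad\Longrightarrow\quad w(y)\le37\,q(y).\tag{4}$$
Let $G=\sqrt{p(y-Z)}/m_{1/2}(y)$. It has mean one and variance $v=q/(1-q)\le1/1028$. Chebyshev's inequality gives
$$\mathbb P(G\ge\tfrac12)\ge1-4v,\qquad\mathbb P(G\ge2)\le v.$$
The set $\{(t,z):p(y-z)\ge m_{1/2}(y)^2e^{2t}\}$ is convex, so $t\mapsto\mathbb P(G\ge e^t)$ is log-concave by (F1). Since $v/(1-4v)\le4^{-5}$, extrapolating from the points $\frac12$ and $2$ gives
$$\mathbb P(G\ge u)\le v\,(2/u)^5\qquad(u\ge2).$$
Pointwise, $(G^2-1)^2\le9(G-1)^2+\int_2^{\max\{G,2\}}4u^3\,du$. Hence
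$$\mathbb E(G^2-1)^2\le9v+128v\int_2^\infty u^{-2}\,du=73v.$$
Since $\mathbb E\,G^2\ge1$,
$$2w\le e^{2w}-1=\frac{\operatorname{Var}(G^2)}{(\mathbb E\,G^2)^2}\le73v\le74q.$$
This proves (4).

**Step 2 (The tail of $w$).** Let $t_0=0.04$ and $\beta=\mathbb P(q(U)>1/1029)$. Markov's inequality gives $\beta\le1029\,Q\le0.4$, and (4) gives $\mathbb P(w(U)>t_0)\le\beta$. Consider
$$M(t)=\int\min\{\sqrt{m_2(y)},\,e^tm_1(y)\}\,dy=\mathbb E\min\{e^{w(U)},e^t\}.$$
A minimum of log-concave functions is log-concave, so the integrand is log-concave in $(y,t)$. By (F1), $M$ is log-concave. Its right derivative is $M'(t)=e^t\,\mathbb P(w(U)>t)$, and $M(t_0)\ge1$. Therefore
$$\delta:=M'(t_0)/M(t_0)\le e^{t_0}\beta<1/2.$$
For $t\ge t_0$, log-concavity gives
$$M'(t)\le\delta M(t)\le M'(t_0)\,e^{\delta(t-t_0)}.$$
It follows that $\mathbb P(w(U)>t)\le\beta e^{-(t-t_0)/2}$, and so $\mathbb E(w(U)-t_0)_+\le2\beta$.

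**Step 3 (Combining).** Use (4) where $q\le1/1029$, and $w\le t_0+(w-t_0)_+$ elsewhere. This gives
$$\mathbb E\,w(U)\le37Q+2.04\,\beta\le2150\,Q.\qquad∎$$

### A.2 Proof of Theorem 12 (Arbitrary Summands)

After an affine change of coordinates, $\eta$ is standard Gaussian. Take $W$ as in Lemma 4, and put
$$U=W+Z_R,\qquad F=f(R\mid A),\qquad\Sigma=\sum_{j\in R}f(j\mid A).$$

**Step 1 (Hiding a shift requires entropy).** Let $\widetilde W=\Xi+\eta$, where $\Xi$ is independent of $\eta$ and $I(\Xi;\widetilde W)\le\mathcal I$. We claim that
$$\psi_{\widetilde W}(x)\ge e^{-2\mathcal I}\min\{1,|x|^2\}/550.\tag{5}$$
For $x\ne0$, let $P=\langle x/|x|,\widetilde W\rangle$ and $N=\lceil P\rceil$. Let $\zeta$ be independent and uniform on $(0,1)$. Given $\Xi$, the variable $P$ is Gaussian with variance one, and $|N-\zeta-P|\le1$. So $N-\zeta$ has conditional variance at most $4$, and
$$H(N\mid\Xi)=h(N-\zeta\mid\Xi)\le\tfrac12\log(8\pi e).$$
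Thus $H(N)\le\mathcal I+\frac12\log(8\pi e)$, and some value of $N$ has probability at least $e^{-\mathcal I}/\sqrt{8\pi e}$.

Cover the corresponding unit interval by at most $2/\min\{1,|x|\}$ half-open intervals of length $|x|$. One of them contains $P$ with probability at least
$$\frac{e^{-\mathcal I}\min\{1,|x|\}}{2\sqrt{8\pi e}}.$$
This probability is a difference between the distribution functions of $P$ and $P+|x|$. It is therefore at most $\mathrm{TV}(\widetilde W,\widetilde W+x)$. Now (5) follows from $\mathsf h^2\ge\frac12\mathrm{TV}^2$ and $64\pi e<550$.

Apply (5) to $\widetilde W=W+Z_{R\setminus\{j\}}$, which satisfies the hypothesis by Lemma 4. Using (1) and Lemma 5(c), we can translate each $X_j$, $j\in R$, so that
$$\Lambda:=\sum_{j\in R}\mathbb E\min\{1,|X_j|^2\}\le550\,e^{2\mathcal I}\,\Sigma.\tag{6}$$

**Step 2 (Decomposition by jumps).** We show that
$$F\le\Sigma+(2F+3)\Lambda.\tag{7}$$
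Say that feature $j\in R$ *jumps* if $|X_j|>1$, and let $\chi_j$ be the indicator of this event. Put $J_j=\chi_jX_j$, $J=(J_j)_{j\in R}$ and $\epsilon=\sum_j\mathbb E\chi_j$. By the chain rule,
$$F=I(J;U)+I(X_R;U\mid J).$$
Given $J$, the features remain independent, and those that jump are constant. Data processing and the Gaussian capacity bound give
$$I(X_R;U\mid J)\le\tfrac12\sum_j\mathbb E[|X_j|^2(1-\chi_j)]=\tfrac12(\Lambda-\epsilon).$$

Write $I(J;U)=\mathbb E\,D$, where $D=\mathrm{KL}(P_{U\mid J}\|P_U)\ge0$. For an event $E$ determined by $J$, of probability $s>0$,
$$\mathbb E[D;E]=s\,I(J;U\mid E)+s\,\mathrm{KL}(P_{U\mid E}\|P_U)\le s\,I(J;U\mid E)+s\log(1/s).\tag{8}$$
We split $\mathbb E\,D$ according to the number of jumps.

*No jump.* Here $J$ is constant, so (8) bounds the contribution by $s\log(1/s)\le1-s\le\epsilon$.

*One jump.* Let $O_j$ indicate that no feature other than $j$ jumps. On $\{\chi_j=O_j=1\}$ we have $D=\mathrm{KL}(P_{U\mid J_j,O_j}\|P_U)$. The conditional mean of this divergence given $J_j=x$ is
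$$\mathrm{KL}(P_{U\mid J_j=x}\|P_U)+I(O_j;U\mid J_j=x),$$
and the second term is at most $\log2$. The total contribution is therefore at most
$$\sum_j\big(I(J_j;U)+\mathbb E\chi_j\log2\big)\le\Sigma+\epsilon\log2.$$

*At least two jumps.* For $T\subseteq R$, let $a$ and $b$ be the probabilities of a jump in $T$ and in $R\setminus T$. Then $a+b\le\epsilon$. Let $E_T$ be the event that both occur, and assume $ab>0$.

Given $E_T$, the sums over $T$ and over $R\setminus T$ are independent. Call them $Z^*$ and $Z^{**}$. The chain rule and data processing give
$$I(J;U\mid E_T)\le F_W(Z^*+Z^{**})\le F_W(Z^*)+F_W(Z^{**}).$$
The indicator of a jump in $T$ is a function of $X_T$, so $aF_W(Z^*)\le F_W(Z_T)\le F$. Likewise $bF_W(Z^{**})\le F$. Using (8) and $s\log(1/s)\le\sqrt s$,
$$\mathbb E[D;E_T]\le(a+b)F+\sqrt{ab}\le\epsilon(F+\tfrac12).$$
A uniformly random $T$ separates two given features with probability $\frac12$. Averaging over $T$ therefore bounds the contribution of multiple jumps by $\epsilon(2F+1)$.

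Adding all contributions proves (7).

**Step 3 (Combining).** If $\Lambda>1/4$, then (6) gives $\Sigma\ge e^{-2\mathcal I}/2200$. Otherwise (7) and (6) give
$$F\le2\Sigma+6\Lambda\le3302\,e^{2\mathcal I}\,\Sigma.\qquad∎$$

### A.3 Proof of Lemma 15 (Variance Ordering)

**Step 1 (Hellinger information is controlled by variance).** For a log-concave real variable $X$ with $\sigma=\sigma(X)$, we claim that
$$\tfrac1{224}\min\{1,\sigma^2\xi^2\}\le1-|\varphi_X(\xi)|^2\le\min\{1,\sigma^2\xi^2\}.\tag{9}$$
The middle term equals $\mathbb E[1-\cos(\xi(X-X'))]$, which gives the upper bound.

For the lower bound, assume $\sigma>0$. The variable $X-X'$ is symmetric and unimodal, so it is a mixture of uniform laws on intervals $[-\rho,\rho]$. Its density is at most $1/\sigma$ by (F3). Hence
$$\mathbb P(\rho\le\sigma/4)\le\mathbb P(|X-X'|\le\sigma/4)\le1/2.$$
The middle term of (9) also equals $\mathbb E[1-\sin(\xi\rho)/(\xi\rho)]$. Since $1-\sin(u)/u\ge\frac17\min\{1,u^2\}$, the lower bound follows.

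By (9) and Lemma 5(d), any two log-concave real variables satisfy
$$\sigma(X_1)\le\sigma(X_2)\quad\Longrightarrow\quad Q_W(X_1)\le224\,Q_W(X_2).\tag{10}$$

Now put $s=10^7$ and $\sigma=\sigma(X)$, so that $\sigma(X^*)>112s\sigma$.

**Step 2 (The case $\sigma(W)\ge26s\sigma$).** Unimodality and (F3) give
$$\psi_W(x)\le\mathrm{TV}(W,W+x)\le|x|/\sigma(W).$$
Thus $Q_W(sX)\le\sqrt2/26<1/18$. Lemma 7, applied to $s(X-X')$, gives
$$Q_W(X)\le(4/s)\,Q_W(sX)<1/2600.$$
By Proposition 9 and (10),
$$F_W(X)\le4300\cdot\frac4s\cdot224\;Q_W(X^*)<Q_W(X^*)\le F_W(X^*).$$
The strict inequality uses $Q_W(X^*)>0$, which holds because $X^*$ is not constant.

**Step 3 (The case $\sigma(W)<26s\sigma$).** Here $\sigma(W+X)\le27s\sigma$. By (F3),
$$h(W+X)\le\log(112s\sigma)<\log\sigma(X^*)\le h(W+X^*).$$
Subtracting $h(W)$ completes the proof. ∎

## References

S. Artstein, K. Ball, F. Barthe, and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *Journal of the AMS*, 17, 2004.

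K. Ball, P. Nayar, and T. Tkocz. A reverse entropy power inequality for log-concave random vectors. *Studia Mathematica*, 235, 2016.

A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

J. Bingham. The Lagrangian structure of cost-penalized active feature acquisition. arXiv:2610.21919, 2026.

S. Bobkov and M. Madiman. Reverse Brunn–Minkowski and reverse entropy power inequalities for convex measures. *Journal of Functional Analysis*, 262, 2012.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

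E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46, 2018.

V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11, 1983.

A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

M. Madiman. On the entropy of sums. *IEEE Information Theory Workshop*, 2008.

M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53, 2007.

M. Madiman and F. Ghassemi. Combinatorial entropy power inequalities: A preliminary study of the Stam region. *IEEE Transactions on Information Theory*, 65, 2019.

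A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 1973.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.
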